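# The Best Momentum for Resilient Averaging Has Order One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RESAM framework of Farhadkhani, Guerraoui, Gupta, Pinot and Stephan, workers send Polyak momentums and the server combines them with an arbitrary resilient averaging rule. We ask what the workers *should* send, if any linear combination of their past gradients is allowed and the server may process the aggregates as it likes.

We answer this question for convex losses and noise of bounded variance. After $T$ steps, the best error achievable with one Polyak momentum is $\Theta(T^{-1/3})$ for Lipschitz losses and $\Theta(T^{-4/9})$ for smooth losses. With $r$ momentums, the exponents become $r/(2r+1)$ and $4r/(8r+1)$. Over all linear messages, the optimal error has order $\ln T/\sqrt T$, and we determine its leading constant exactly. It is attained by sending the half-order running sum of the gradients.

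## 1. Introduction

A few Byzantine workers can derail distributed SGD. RESAM (Farhadkhani et al., 2022) is a modular defense in which the server applies any *resilient averaging* rule to the workers' momentums. The error of such a rule is controlled by the spread of the honest messages, and momentum shrinks that spread.

This reasoning does not single out the geometric weights of Polyak's momentum. All honest workers query the same points, so the true gradients cancel from the spread of *any* linear combination of past gradients. Which combination is best, and how much does Polyak's momentum lose?

For smooth non-convex losses, it loses nothing at leading order (Shi et al., 2025). We show that for convex losses it loses a power of $T$.

### 1.1. Our Contributions

Table 1 lists the results. There, $D$ is the radius of the domain, and $\nu$ is the noise level scaled by the robustness coefficient of the rule, as defined in (3).

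| Messages | Lipschitz convex loss | Smooth convex loss |
|---|---|---|
| One Polyak momentum | $\Theta(T^{-1/3})$ | $\Theta(T^{-4/9})$ |
| $r$ Polyak momentums | $\Theta(T^{-r/(2r+1)})$ | $\Theta(T^{-4r/(8r+1)})$ |
| Any linear combinations | $(1+o(1))\dfrac{\nu D\ln T}{\pi\sqrt T}$ | $(1+o(1))\dfrac{\nu D\ln T}{4\pi\sqrt T}$ |

*Table 1. Minimax excess loss after $T$ stochastic gradients per worker.*

**Optimal momentum.** Half-order momentum attains the last row with every resilient averaging rule. No linear messages do better in the worst case, even if the server chooses many of them adaptively in each step.

**The cost of Polyak's momentum.** No tuning and no server-side processing can beat the first two rows. However, $O(\log T)$ momentums come within a constant factor of the optimum.

**Technical significance.** Our server anchors each iterate to all earlier iterates. The resulting negative terms in the descent inequality form exactly the seminorm needed to absorb the aggregation error. The matching lower bound comes from Hilbert's inequality.

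### 1.2. Closely Related Work

**Distributed momentum.** Worker-side momentum was proposed by El-Mhamdi et al. (2021) and analyzed by Karimireddy et al. (2021), Farhadkhani et al. (2022) and Allouah et al. (2023). The closest work is that of Shi et al. (2025), who also study linear messages passed through a worst-case robust rule. They treat smooth non-convex and strongly convex losses. They do not treat general convex losses, separate different momentums, or obtain sharp constants.

**Convex losses.** Alistarh et al. (2018) obtain error $\widetilde O(T^{-1/2})$, with a better dependence on the fraction of Byzantine workers, by monitoring and expelling individual workers. They need a known almost sure bound on the noise. Dahan and Levy (2024) obtain $O(T^{-1/2})$ with any robust rule, but they need smooth sample losses and two gradient evaluations on the same sample. To our knowledge, ours is the first $\widetilde O(T^{-1/2})$ guarantee on convex losses that holds for every resilient averaging rule under bounded variance alone.

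### 1.3. Paper Outline

Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states the theorems. Section 5 credits the tools used. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

## 2. Problem Statement

A server and $n$ workers minimize a differentiable convex function $Q$ over the ball $\mathcal B=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$. Let $\theta^*$ be a minimizer and $Q^*=Q(\theta^*)$.

Up to $f$ workers are Byzantine, where $2\le f<n/2$. They know $Q$ and the entire history, including the current honest messages. We fix a set $\mathcal H$ of $n-f$ honest workers.

### 2.1. Classical Assumptions

**Assumption 1.** Either $\|\nabla Q\|\le G$ on $\mathcal B$ (the *Lipschitz class*), or $\nabla Q$ is $L$-Lipschitz (the *smooth class*).

Put $L=0$ in the Lipschitz class and $G=0$ in the smooth class. Then, in both classes, for all $\theta,\theta'\in\mathcal B$,

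$$Q(\theta')\le Q(\theta)+\langle\nabla Q(\theta),\theta'-\theta\rangle+2G\|\theta'-\theta\|+\tfrac L2\|\theta'-\theta\|^2. \tag{1}$$

**Assumption 2.** In step $t$, honest worker $i$ obtains $g_t^{(i)}=\nabla Q(\theta_t)+u_t^{(i)}$. Given the past, the $u_t^{(i)}$ are independent copies of a centered vector $U(\theta_t)$ with $\mathbb E\|U(\theta_t)\|^2\le\sigma^2$, where $\sigma>0$.

### 2.2. Resilient Averaging

Write $\bar x_S$ for the mean of $(x_i)_{i\in S}$. We measure rules by the coefficient of Allouah et al. (2023).

**Definition 1.** A rule $F$ is *$(f,\kappa)$-robust* if, for all $x_1,\dots,x_n$ and all $S$ of size $n-f$,

$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac{\kappa}{n-f}\sum_{i\in S}\|x_i-\bar x_S\|^2. \tag{2}$$

These are the same rules as in RESAM, which requires $\|F-\bar x_S\|\le\lambda\max_{i,j\in S}\|x_i-x_j\|$. That condition implies (2) with $\kappa=2\lambda^2(n-f)$, and (2) implies it with $\lambda=\sqrt{\kappa/2}$.

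Allouah et al. (2023) show that every $(f,\kappa)$-robust rule has $\kappa\ge f/(n-2f)$. They also show that the coordinate-wise trimmed mean satisfies (2) with $\kappa=\frac{6f}{n-2f}(1+\frac f{n-2f})$. We fix any $\kappa$ for which a rule exists in every dimension, and set

$$\nu^2=\kappa\Big(1-\frac1{n-f}\Big)\sigma^2. \tag{3}$$

### 2.3. Linear Algorithms

**Definition 2.** In each step $t=1,\dots,T$ of a *linear algorithm*, the server broadcasts $\theta_t\in\mathcal B$ and makes finitely many *requests* $c\in\mathbb R^t$. Honest worker $i$ answers a request with $\sum_{s\le t}c_sg_s^{(i)}$. The server observes only the value of $F$ on the $n$ answers. It finally outputs $\widehat\theta\in\mathcal B$. Its choices may be adaptive and randomized.

**Definition 3.** An *$r$-momentum algorithm* is a linear algorithm with fixed coefficients $\beta_1,\dots,\beta_r\in[0,1)$, in which every request asks for a nonnegative combination of $g_t^{(i)}$ and the momentums

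$$m_t^{(i,\ell)}=\beta_\ell m_{t-1}^{(i,\ell)}+(1-\beta_\ell)g_t^{(i)},\qquad m_0^{(i,\ell)}=0.$$

The $\beta_\ell$ may depend on $T$ and on all problem parameters. RESAM with projection onto $\mathcal B$ is a $1$-momentum algorithm.

For each class of losses, define

$$\mathcal E_T=\sup_d\ \inf_{\text{linear algorithms}}\ \sup_{F,\,Q,\,U,\,\text{attack}}\ \mathbb E\big[Q(\widehat\theta)-Q^*\big],$$

where $F$ ranges over $(f,\kappa)$-robust rules. Define $\mathcal E_T^{(r)}$ likewise for $r$-momentum algorithms. Asymptotic notation refers to $T\to\infty$ with $n,f,\kappa,\sigma,D,G,L$ fixed.

## 3. Resilient Averaging of Half-Order Momentums

### 3.1. Half-Order Momentum

Write $(h*g)_j=\sum_{k=0}^{j-1}h_kg_{j-k}$. A *filter* is a real sequence $(h_k)_{k\ge0}$ that has an absolutely summable convolution inverse $\tilde h$. The *half-order filter* is

$$h_k=\binom{2k}{k}4^{-k},\qquad \sum_k h_kx^k=(1-x)^{-1/2},\qquad\sum_k\tilde h_kx^k=(1-x)^{1/2}. \tag{4}$$

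Applying it twice gives the running sum. It has no coefficient to tune.

### 3.2. Anchoring

The server inverts the filter after aggregating, so the aggregation error passes through $\tilde h$. The following weights are designed to absorb that error.

**Definition 4.** Nonnegative summable numbers $(w_k)_{k\ge0}$ are *anchor weights* for $h$ if, for all real $\omega$,

$$\Big|\sum_{k\ge0}\tilde h_ke^{\mathrm ik\omega}\Big|^2\le w_0+\sum_{k\ge1}w_k|1-e^{\mathrm ik\omega}|^2. \tag{5}$$

For integers $1\le\tau\le J$, put

$$W_\tau=Jw_0+\sum_{k\ge1}w_k\min(k,J)\min(1,k/\tau).$$

For the filter (4), the left side of (5) is $2|\sin(\omega/2)|$. The Fourier series $|\sin x|=\frac4\pi\sum_{k\ge1}\frac{1-\cos2kx}{4k^2-1}$ gives equality in (5) with

$$w_0=0,\qquad w_k=\frac4{\pi(4k^2-1)}\quad(k\ge1). \tag{6}$$

### 3.3. Skeleton of the Algorithm

> **Algorithm 1.**
>
> **Initialization.** Choose $J$ rounds of $B$ steps each, with $JB\le T$. Choose a filter $h$, anchor weights $w$, an integer $1\le\tau\le J$, and $\gamma,\eta>0$. Put $\phi_j=\min(1,j/\tau)$ and $\Phi_j=\phi_1+\dots+\phi_j$. Set $\bar z_0=0$, and $z_j=0$ for $j\le0$.
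>
> **In round $j=1,\dots,J$:**
>
> 1. The server broadcasts $\vartheta_j=(\Phi_{j-1}\bar z_{j-1}+\phi_jz_{j-1})/\Phi_j$ for $B$ steps.
> 2. It makes one request and receives the aggregate $R_j$.
> 3. It computes
> $$z_j=\arg\min_{z\in\mathcal B}\ \phi_j\langle(\tilde h*R)_j,z\rangle+\frac{\|z-z_{j-1}\|^2}{2\gamma}+\frac1{2\eta}\sum_{k\ge1}w_k\|z-z_{j-k}\|^2$$
> and $\bar z_j=(\Phi_{j-1}\bar z_{j-1}+\phi_jz_j)/\Phi_j$.
>
> **Output:** $\widehat\theta=\bar z_J$.

Step 3 is a projected gradient step from a weighted average of past iterates. In the *half-order version*, each worker averages its $B$ gradients in every round and sends the convolution of these averages with (4). The server uses the weights (6).

## 4. General Convergence Theorem and Optimality

### 4.1. Formal Statements

**Theorem 1.** Consider Algorithm 1. Let $g_j=\nabla Q(\vartheta_j)+\varepsilon_j$, where $\varepsilon_j$ is centered given the history before round $j$ and $\mathbb E\|\varepsilon_j\|^2\le\sigma_0^2$. Suppose that the *drift* $\xi_j=R_j-(h*g)_j$ satisfies $\mathbb E\|\xi_j\|^2\le X^2$ for all $j$, where $X>0$. Choose

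$$\frac1\gamma=\frac{2L}\tau+\frac{(2G+\sigma_0)\sqrt J}D,\qquad\eta=\frac DX\sqrt{\frac{W_1}J}.$$

Then

$$\mathbb E\big[Q(\widehat\theta)-Q^*\big]\le\frac1{J-\tau/2}\left(\frac{LD^2}\tau+D\sqrt J\Big(2G+\sigma_0+X\sqrt{W_1}+2X\sqrt{W_\tau}\Big)\right).$$

**Theorem 2.** The minimax error of linear algorithms is

$$\mathcal E_T=(1+o(1))\frac{\nu D\ln T}{\pi\sqrt T}\quad\text{(Lipschitz class)},\qquad \mathcal E_T=(1+o(1))\frac{\nu D\ln T}{4\pi\sqrt T}\quad\text{(smooth class)}.$$

The half-order version of Algorithm 1 attains both bounds.

**Theorem 3.** For every fixed $r\ge1$,

$$\mathcal E^{(r)}_T=\Theta\big(T^{-r/(2r+1)}\big)\quad\text{(Lipschitz class)},\qquad\mathcal E^{(r)}_T=\Theta\big(T^{-4r/(8r+1)}\big)\quad\text{(smooth class)}.$$

For $T\ge2^{8r+1}$, the upper bounds hold with constant $Cr$, where $C$ is independent of $r$. Hence $r=\lfloor(\log_2T-1)/8\rfloor$ momentums give error $O(\ln T/\sqrt T)$.

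*Idea of the proof.* The attack costs about $DX\sqrt{W_1/J}$. For the half-order filter, both $\sum_{k<J}h_k^2$, which governs $X^2$, and $W_1$ are asymptotic to $(\ln J)/\pi$.

For the lower bound, the gradient in step $s$ has weight about $\nu/(\pi k)$ on a hidden direction numbered $s+k$. By Hilbert's inequality, the part of any answer along directions beyond the current step fits within the tolerance of the rule. The Byzantine workers erase that part, so the server learns only one direction per step. The harmonic weights add up to a logarithm in the direction of the optimum.

### 4.2. Analysis & Discussion

**Why one momentum is not enough.** A momentum protects gradient components that vary on time scales near $1/(1-\beta)$. A convex loss can place its useful information at any scale, and the hard instance chooses one far from all $r$ protected scales. Half-order momentum protects all scales equally.

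**Impact of smoothness.** Smoothness and acceleration let the server reuse each query point for $T^{3/4}$ steps at negligible cost. Only the scales between $T^{3/4}$ and $T$ then matter, which explains the factor $1/4$.

**Scope.** The upper bounds hold for every $(f,\kappa)$-robust rule and every dimension. The lower bounds use high dimension and one valid rule, which is fixed before the algorithm is chosen. They therefore describe the limit of frameworks that, like RESAM, accept any resilient averaging rule. They do not constrain protocols that exploit a particular rule or track individual workers.

## 5. Additional Related Work & Discussion

**Square-root factorization.** Factoring the running sum through (4) is a known device for Schur multipliers (Bennett, 1977) and private continual counting (Fichtenberger et al., 2023), where $(\ln T)/\pi$ also appears. Dvijotham et al. (2024) approximate it by sums of exponentials. Testing triangular truncation against a Hilbert matrix goes back to Kwapień and Pełczyński (1970). Lucas et al. (2019) combine several momentums in the attack-free setting.

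**Optimization tools.** The averaging in Algorithm 1 is the accelerated scheme of Lan (2012). The anchors are inspired by the multipliers of Zames and Falb (1968). The hard instance builds on the maximum of affine functions of Nemirovski and Yudin (1983), smoothing as in Guzmán and Nemirovski (2015), and random directions as in Woodworth and Srebro (2016). Gösgens and Van Parys (2025) study adversarial errors added to individual subgradients.

**Open directions.** Theorem 3 does not cover time-varying momentum coefficients or signed combinations, although Theorem 2 does. We also do not know whether the lower bounds persist for specific rules such as the trimmed mean.

## Appendix A. Skeleton of the Proof for the Upper Bounds

The proof combines a bound on the drift, its absorption by the anchors, and a bound on the loss. Write $\Delta_j=z_j-z_{j-1}$ and $\|\xi\|^2=\sum_{j=1}^J\|\xi_j\|^2$.

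**Lemma 1 (Size of the drift).** Let a request $c$ be fixed in advance. Let $R$ be its aggregate and $\bar x$ the mean answer over $\mathcal H$. Then

$$\mathbb E\|R-\bar x\|^2\le\nu^2\|c\|^2,\qquad\mathbb E\Big\|\bar x-\sum_sc_s\nabla Q(\theta_s)\Big\|^2\le\frac{\sigma^2\|c\|^2}{n-f}.$$

**Lemma 2 (Absorption of the drift).** Every execution of Algorithm 1 satisfies

$$\sum_{j=1}^J\Big(\phi_j\langle g_j,z_j-\theta^*\rangle+\frac{\|\Delta_j\|^2}{2\gamma}\Big)\le\frac{D^2}{2\gamma}+\frac{W_1D^2}{2\eta}+\frac\eta2\|\xi\|^2+2D\sqrt{W_\tau}\,\|\xi\|.$$

**Lemma 3 (Growth of the loss).** Every execution of Algorithm 1 satisfies

$$\Phi_J\big(Q(\bar z_J)-Q^*\big)\le\sum_{j=1}^J\Big(\phi_j\langle\nabla Q(\vartheta_j),z_j-\theta^*\rangle+2G\|\Delta_j\|+\frac L\tau\|\Delta_j\|^2\Big).$$

## Appendix B. Proof of Formal Statements

### B.1. Proof of Lemma 1

Let $\bar u_s$ be the mean noise over $\mathcal H$. The answer of $i\in\mathcal H$ differs from $\bar x$ by $\sum_sc_s(u_s^{(i)}-\bar u_s)$. The summands are martingale differences, and $\mathbb E\|u_s^{(i)}-\bar u_s\|^2\le(1-\frac1{n-f})\sigma^2$. Now (2) gives the first claim. The second follows in the same way from $\mathbb E\|\bar u_s\|^2\le\sigma^2/(n-f)$. ∎

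### B.2. Proof of Lemma 2

Put $x_j=z_j-\theta^*$ for $j\le J$ and $x_j=0$ for $j>J$. Let

$$E=\sum w_{j-i}\|x_j-x_i\|^2,$$

where the sum is over integer pairs $i<j$ with at least one member in $[1,J]$.

**The anchors produce $-E$.** Strong convexity of the objective in step 3 gives

$$\phi_j\langle(\tilde h*R)_j,x_j\rangle\le\frac{\|x_{j-1}\|^2-\|x_j\|^2-\|\Delta_j\|^2}{2\gamma}+\sum_{k\ge1}\frac{w_k}{2\eta}\Big(\|x_{j-k}\|^2-\|x_j\|^2-\|x_j-x_{j-k}\|^2\Big).$$

For each $k\ge1$,

$$\sum_{j=1}^J\big(\|x_{j-k}\|^2-\|x_j\|^2\big)=\min(k,J)\|\theta^*\|^2-\sum_{\substack{1\le j\le J\\ j+k>J}}\|x_{j+k}-x_j\|^2.$$

Summing over $j$ therefore yields

$$\sum_{j=1}^J\Big(\phi_j\langle(\tilde h*R)_j,x_j\rangle+\frac{\|\Delta_j\|^2}{2\gamma}\Big)\le\frac{D^2}{2\gamma}+\frac{W_1D^2-E}{2\eta}. \tag{7}$$

**The drift is controlled by $\sqrt E$.** Set $\phi_j=0$ for $j\le0$ and $\phi_j=1$ for $j>J$. The sequence $y_j=\phi_jx_j$ is supported on $[1,J]$. By Cauchy–Schwarz, Parseval's identity and (5),

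$$\Big|\sum_{j=1}^J\langle(\tilde h*\xi)_j,y_j\rangle\Big|=\Big|\sum_{i=1}^J\Big\langle\xi_i,\sum_{k\ge0}\tilde h_ky_{i+k}\Big\rangle\Big|\le\|\xi\|\,Y,$$

where

$$Y^2=w_0\sum_j\|y_j\|^2+\sum_{i<j}w_{j-i}\|y_j-y_i\|^2.$$

For $i<j$, write

$$y_j-y_i=\phi_i(x_j-x_i)+(\phi_j-\phi_i)x_j.$$

The first term vanishes unless $i\in[1,J]$, so its weighted sum of squares is at most $E$. The second vanishes unless $j\in[1,J]$. Moreover $\|x_j\|\le2D$, and

$$\sum_{j=1}^J(\phi_j-\phi_{j-k})^2\le\min(1,k/\tau)\sum_{j=1}^J(\phi_j-\phi_{j-k})\le\min(1,k/\tau)\min(k,J).$$

Since also $w_0\sum_j\|y_j\|^2\le4D^2Jw_0$, Minkowski's inequality gives $Y\le\sqrt E+2D\sqrt{W_\tau}$.

**Combining.** Substitute $\tilde h*R=g+\tilde h*\xi$ in (7), and use $\|\xi\|\sqrt E-E/(2\eta)\le\eta\|\xi\|^2/2$. ∎

### B.3. Proof of Lemma 3

We have $\bar z_j-\vartheta_j=(\phi_j/\Phi_j)\Delta_j$. Let $A_j$ be the affine tangent to $Q$ at $\vartheta_j$. By (1),

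$$\Phi_jQ(\bar z_j)\le\Phi_{j-1}A_j(\bar z_{j-1})+\phi_jA_j(z_j)+2G\phi_j\|\Delta_j\|+\frac{L\phi_j^2}{2\Phi_j}\|\Delta_j\|^2.$$

Convexity gives $A_j(\bar z_{j-1})\le Q(\bar z_{j-1})$ and $A_j(z_j)\le Q^*+\langle\nabla Q(\vartheta_j),z_j-\theta^*\rangle$. Also $\phi_j\le1$ and $\phi_j^2/\Phi_j\le2/\tau$. Summing over $j$ proves the claim. ∎

### B.4. Proof of Theorem 1

Put $\mu=(2G+\sigma_0)\sqrt J/D$, so that $1/\gamma=2L/\tau+\mu$. In Lemma 3, write

$$\langle\nabla Q(\vartheta_j),z_j-\theta^*\rangle=\langle g_j,z_j-\theta^*\rangle-\langle\varepsilon_j,z_{j-1}-\theta^*\rangle-\langle\varepsilon_j,\Delta_j\rangle.$$

The middle term has mean zero. After applying Lemma 2, the terms involving $\Delta_j$ are at most

$$(2G+\|\varepsilon_j\|)\|\Delta_j\|-\tfrac\mu2\|\Delta_j\|^2.$$

This expression vanishes if $\mu=0$. Otherwise its expectation is at most $(2G+\sigma_0)^2/(2\mu)$. The sum over $j$, together with $D^2/(2\gamma)$, is thus at most $LD^2/\tau+D\sqrt J(2G+\sigma_0)$.

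Since $\mathbb E\|\xi\|^2\le JX^2$, the other three terms of Lemma 2 contribute at most $DX\sqrt J(\sqrt{W_1}+2\sqrt{W_\tau})$. Finally, $\Phi_J\ge J-\tau/2$. ∎

### B.5. Upper Bound in Theorem 2

Use the half-order version with $\tau=\lceil J/\sqrt{\ln J}\rceil$. Let $g_j$ be the mean of all gradients drawn by $\mathcal H$ in round $j$. By Lemma 1 and the bound $h_k\le(\pi k)^{-1/2}$ for $k\ge1$, we may take

$$\sigma_0^2=\frac{\sigma^2}{B(n-f)},\qquad X^2=\frac{\nu^2}B\sum_{k<J}h_k^2\le\frac{\nu^2}B\Big(\frac{\ln J}\pi+2\Big).$$

The weights (6) satisfy $\sum_{k\ge l}w_k=\frac2{\pi(2l-1)}$ and $w_k\le k^{-2}$. Hence

$$W_1=\sum_{l=1}^J\frac2{\pi(2l-1)}=\frac{\ln J}\pi+O(1),\qquad W_\tau\le2+\ln(J/\tau)=o(W_1).$$

Theorem 1 now bounds the error by

$$(1+o(1))\left(\frac{\nu D\ln J}{\pi\sqrt{JB}}+\frac{2GD}{\sqrt J}+\frac{LD^2\sqrt{\ln J}}{J^2}\right).$$

In the Lipschitz class, take $J=T$ and $B=1$. In the smooth class, take $J=\lceil T^{1/4}\rceil$ and $B=\lfloor T/J\rfloor$. In each case the first term dominates and has the stated value. ∎

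### B.6. Upper Bound in Theorem 3

Choose the parameters as follows.

- **Lipschitz class:** $J=T$, $\rho=J^{1/(2r+1)}$, and $\alpha_\ell=\rho^{-2\ell}$ for $\ell=0,\dots,r$.
- **Smooth class:** $J=\lceil T^{2r/(8r+1)}\rceil$, $\rho=J^{1/(2r)}$, and $\alpha_\ell=\rho^{1-2\ell}$ for $\ell=1,\dots,r$.

In both cases $\rho\ge2$, the largest $\alpha_\ell$ is at least $1/\rho$, and $\alpha_r=\rho/J$. Put $B=\lfloor T/J\rfloor$, $\tau=J$, and

$$h_k=\sum_\ell\sqrt{\alpha_\ell}\,(1-\alpha_\ell)^k,\qquad\text{with }0^0=1.$$

The generating function of $h$ is rational and has positive real part on the closed unit disc. So $h$ is a filter.

**Anchor weights.** Fix $\omega$ and let $s=|1-e^{\mathrm i\omega}|$. The numbers $\sqrt{\alpha_\ell}/(1-(1-\alpha_\ell)e^{\mathrm i\omega})$ lie in a common closed quadrant, so their sum has modulus at least that of each term. The left side of (5) is therefore at most $\min_\ell(\alpha_\ell+s^2/\alpha_\ell)$. With $b_\ell=\alpha_\ell/\rho$, this minimum is at most

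- $2\rho/J$, if $s\le\alpha_r$;
- $2\rho s^2$, if $s\ge\max_\ell\alpha_\ell$;
- $2\alpha_\ell\min(1,s^2/b_\ell^2)$, if $\alpha_{\ell+1}\le s\le\alpha_\ell$.

For $0<b\le1$, summing a geometric series gives

$$\sum_{k\ge1}b(1-b)^{k-1}|1-e^{\mathrm ik\omega}|^2=\frac{(2-b)s^2}{b^2+(1-b)s^2}\ge\min(1,s^2/b^2).$$

Thus (5) holds with

$$w_0=\frac{2\rho}J,\qquad w_k=2\rho\,\mathbf 1_{k=1}+\sum_{\ell<r}2\alpha_\ell b_\ell(1-b_\ell)^{k-1}\quad(k\ge1).$$

Since $\sum_kkb(1-b)^{k-1}=1/b$, we get $W_\tau\le W_1\le2(r+2)\rho$.

**Messages.** For $\ell=1,\dots,r$, set $\beta_\ell=(1-\alpha_\ell)^{1/B}$. At the end of round $j$, request

$$\sum_{\ell=1}^r\alpha_\ell^{-1/2}m_{jB}^{(i,\ell)}.$$

Take $g_j=\nabla Q(\vartheta_j)$ and $\sigma_0=0$. The noise-free part of an honest answer is $(h*g)_j$ in the smooth class. In the Lipschitz class it is $(h*g)_j-g_j$, and $\|g_j\|\le G$.

For $\ell\ge1$ we have $\alpha_\ell\le1/2$, so $1-\beta_\ell\le2\alpha_\ell/B$. The coefficient vectors of terms $\ell$ and $\ell'$ of the request thus have inner product at most

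$$\frac{(1-\beta_\ell)(1-\beta_{\ell'})}{\sqrt{\alpha_\ell\alpha_{\ell'}}\,(1-\beta_\ell\beta_{\ell'})}\le\frac{\min(1-\beta_\ell,1-\beta_{\ell'})}{\sqrt{\alpha_\ell\alpha_{\ell'}}}\le\frac2B\rho^{-|\ell-\ell'|}.$$

Hence $\|c\|^2\le6r/B$, and Lemma 1 allows $X=G+(\nu+\sigma)\sqrt{6r/B}$.

Recall that $B=1$ whenever $G\ne0$. Theorem 1 then gives error $O(LD^2/J^2+r\sqrt{\rho/T})$, with a constant independent of $r$. Substituting $J$ and $\rho$ proves both bounds. ∎

## Appendix C. Lower Bounds

### C.1. The Aggregation Rule

Fix an $(f,\kappa)$-robust rule $F_0$. Let $F^*$ output $x_n$ if this output satisfies (2) for every $S$, and output $F_0(x_1,\dots,x_n)$ otherwise. Then $F^*$ is $(f,\kappa)$-robust. Put $m=n-f$ and $\mathcal H=\{1,\dots,m\}$.

**Lemma 4.** Suppose that $x_i=x_0+e_i$ for $i\in\mathcal H$, where the $e_i$ are pairwise orthogonal with common norm $s$. Suppose that all other inputs equal $R=\bar x_{\mathcal H}+\xi$, where $\xi$ is orthogonal to every $e_i$ and $\|\xi\|^2\le\kappa(1-1/m)s^2$. Then $F^*$ outputs $R$.

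*Proof.* Let $S$ have size $m$ and contain $k\ge n-2f$ honest indices.

If $k=1$, then $n=2f+1$ and $\kappa\ge f\ge1$. No input indexed by $S$ is closer to $\bar x_S$ than $R$ is, so (2) holds.

If $k\ge2$, orthogonality gives

$$\|R-\bar x_S\|^2=\frac{k^2}{m^2}\Big(\|\xi\|^2+\frac{m-k}{mk}s^2\Big),\qquad\sum_{i\in S}\|x_i-\bar x_S\|^2\ge(k-1)s^2.$$

It therefore suffices that $\kappa k^2(m-1)+k(m-k)\le\kappa m^2(k-1)$, which rearranges to

$$k(m-k)\le\kappa(m-k)(mk-m-k).$$

This holds because $mk-m-k\ge k(m-2)/2$ and $\kappa\ge f/(m-f)\ge2/(m-2)$. ∎

### C.2. The Loss

Fix $\Lambda>0$ and integers $0=N_0\le N_1\le\dots\le N_T$. Put $M=N_T+1$ and fix $N\ge M$. Fix a sequence $a_0\ge a_1\ge\dots\ge0$ with $a_0>0$ and finite Euclidean norm $\|a\|$.

For $1\le s\le M$, let $v_s\in\mathbb R^N$ have $j$-th coordinate $a_{j-s}$ if $j\ge s$, and $0$ otherwise. For a probability vector $p$ on $\{1,\dots,M\}$, write $v(p)=\sum_sp_sv_s$. Define

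$$Q_0(y)=\max_p\Big\{\langle v(p),y\rangle-\frac{\|v(p)\|^2}{2\Lambda}-\frac{2a_0^2}\Lambda\sum_ss\,p_s\Big\}.$$

This is the convex conjugate of a closed $(1/\Lambda)$-strongly convex function. So $Q_0$ is convex with a $\Lambda$-Lipschitz gradient, and $\nabla Q_0(y)=v(p)$ for any maximizer $p$. In particular, $\|\nabla Q_0\|\le\|a\|$.

**Lemma 5.** If $k\le M$ and $y_j=0$ for all $j\ge k$, then $\nabla Q_0(y)\in\operatorname{conv}(v_1,\dots,v_k)$.

*Proof.* The only positive coordinate of $v_s-v_{s+1}$ equals $a_0$, and all coordinates of $v(p)$ lie in $[0,a_0]$. Thus $\langle v_s-v_{s+1},v(p)\rangle\le a_0^2$.

For $s\ge k$ we have $\langle v_s,y\rangle=0$. So for $k\le s<M$, the partial derivative of the objective in $p_s$ exceeds that in $p_{s+1}$ by at least $a_0^2/\Lambda$. A maximizer therefore puts no mass on indices above $k$. ∎

### C.3. The Attack

Let $P_t$ project $\mathbb R^N$ onto its first $N_t$ coordinates, and put

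$$\Gamma=\frac D{\sqrt N}\sum_{k=0}^{N-M}a_k-\frac{3Na_0^2}\Lambda.$$

**Lemma 6.** Suppose that $\Gamma>0$ and $\nu'<\nu$. Consider a linear algorithm in dimension $d=2d'$ such that every request $c$ in every step $t$ satisfies

$$\Big\|(I-P_t)\sum_{s\le t}c_sq_s\Big\|\le\nu'\|c\|\quad\text{for all }q_s\in\operatorname{conv}(v_1,\dots,v_{N_{s-1}+1}). \tag{8}$$

Then there are a matrix $Z$ with orthonormal columns, a noise law and an attack for which the algorithm, run with $F^*$ on $Q(\theta)=Q_0(Z^\top\theta)$, has expected error at least $(1-\delta_d)\Gamma$. Here $\delta_d\to0$ as $d\to\infty$, uniformly over such algorithms.

*Proof.* Split $\mathbb R^d=\mathbb R^{d'}\times\mathbb R^{d'}$. Let the columns $\zeta_1,\dots,\zeta_N$ of $Z$ be a uniformly random orthonormal family in the first factor. Let the noise be $\sigma$ times a uniformly random signed coordinate vector of the second factor. Write $\theta_{T+1}=\widehat\theta$, $y_t=Z^\top\theta_t$ and $q_t=\nabla Q_0(P_{t-1}y_t)$.

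The Byzantine workers answer a request $c$ in step $t$ with

$$R=\sum_{s\le t}c_s\big(ZP_tq_s+\bar u_s\big), \tag{9}$$

where $\bar u_s$ is the mean honest noise.

**An ideal execution.** Suppose first that the server always receives (9). By induction, $\theta_{t+1}$ is a function of the server's randomness, the noise, and $\zeta_1,\dots,\zeta_{N_t}$. Given these, each remaining $\zeta_j$ is uniform on the unit sphere of a subspace of dimension at least $d'-N$. Hence

$$\mathbb E\|(I-P_t)y_{t+1}\|^2\le\frac{ND^2}{d'-N}.$$

Choose $\epsilon>0$ such that $\nu'+\Lambda\epsilon\sqrt T\le\nu$ and $\epsilon\|a\|\le Na_0^2/(2\Lambda)$. Let $\Omega$ be the event that the $mT$ honest noise vectors use distinct coordinates and that, in the ideal execution, $\|(I-P_{t-1})y_t\|\le\epsilon$ for all $t\le T+1$. Markov's inequality and a union bound give

$$\Pr(\Omega^c)\le\delta_d:=\frac{(mT)^2}{d'}+\frac{(T+1)ND^2}{(d'-N)\epsilon^2}.$$

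**The real execution is the ideal one on $\Omega$.** Suppose that the two agree up to a request $c$ in step $t$. The honest answers equal a common vector plus the pairwise orthogonal vectors $\sum_sc_su_s^{(i)}$, each of norm $\sigma\|c\|$. The vector (9) differs from their mean by

$$\xi=Z\sum_{s\le t}c_s\big(P_tq_s-\nabla Q_0(y_s)\big),$$

which is orthogonal to the noise. On $\Omega$ we have $\|q_s-\nabla Q_0(y_s)\|\le\Lambda\epsilon$. Lemma 5 and (8) then give

$$\|\xi\|\le(\nu'+\Lambda\epsilon\sqrt T)\|c\|\le\nu\|c\|.$$

By Lemma 4, $F^*$ returns (9), which continues the induction.

**The error.** Since $\langle v_M,P_Ty_{T+1}\rangle=0$, taking $p_M=1$ shows that, on $\Omega$,

$$Q(\widehat\theta)\ge Q_0(P_Ty_{T+1})-\epsilon\|a\|\ge-\frac{\|v_M\|^2}{2\Lambda}-\frac{2Ma_0^2}\Lambda-\epsilon\|a\|\ge-\frac{3Na_0^2}\Lambda.$$

Evaluating $Q$ at $-\frac D{\sqrt N}\sum_j\zeta_j\in\mathcal B$ gives $Q^*\le-\frac D{\sqrt N}\sum_{k=0}^{N-M}a_k$. The error is thus at least $\Gamma$ on $\Omega$, and it is always nonnegative. Some realization of $Z$ does at least as well as the average. ∎

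### C.4. Lower Bound in Theorem 2

Take $N_t=t$, $N=M+\lceil T/\ln T\rceil$, $\nu'=(1-1/T)\nu$, and

$$a_k=\frac{\nu'}{\pi(k+K)},$$

with an integer $K\ge1$ chosen below.

For $j>t\ge s$, the $j$-th coordinate of any $q_s\in\operatorname{conv}(v_1,\dots,v_s)$ lies in $[0,a_{j-s}]$. Hilbert's inequality states that the matrix $(1/(i+l+1))_{i,l\ge0}$ has norm at most $\pi$ on $\ell_2$ (Hardy et al., 1952, Chapter IX). With $i=j-t-1$ and $l=t-s$, it gives

$$\Big\|(I-P_t)\sum_{s\le t}c_sq_s\Big\|^2\le\frac{\nu'^2}{\pi^2}\sum_{j>t}\Big(\sum_{s\le t}\frac{|c_s|}{j-s}\Big)^2\le\nu'^2\|c\|^2.$$

So (8) holds for every possible request. Also $N=(1+o(1))T$, and

$$\Gamma\ge\frac{\nu'D}{\pi\sqrt N}\ln\frac T{K\ln T}-\frac{N\nu^2}{\Lambda K^2}.$$

In the Lipschitz class, take $K=\lceil\nu^2/G^2\rceil$ and $\Lambda=T^2$. Then $\|a\|^2\le2\nu^2/(\pi^2K)\le G^2$, and the logarithm is $(1-o(1))\ln T$.

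In the smooth class, take $K=\lceil T^{3/4}\rceil$ and $\Lambda=L$. Then the logarithm is $(\frac14-o(1))\ln T$.

In both cases the subtracted term is $O(T^{-1/2})$. Lemma 6 with $d\to\infty$ completes the proof. ∎

### C.5. Lower Bound in Theorem 3

Put $\beta_0=0$ to represent the current gradient. For $\ell=0,\dots,r$, let $H_\ell=\min(T,1/(1-\beta_\ell))$.

**An unprotected scale.** Take $\rho=\lfloor T^{1/(2r+1)}\rfloor$ in the Lipschitz class and $\rho=\lfloor T^{1/(8r+1)}\rfloor$ in the smooth class. Let $K_0=\lfloor T/\rho^{2r}\rfloor$, so that $K_0\ge\rho$.

As $K$ ranges over $K_0,K_0\rho^2,\dots,K_0\rho^{2r}$, the $r+1$ open intervals $(K/\rho,K\rho)$ are disjoint and avoid $H_0=1$. One of them therefore contains no $H_\ell$. Fix this $K$, which satisfies $\rho\le K\le T$.

For a small constant $\epsilon_0>0$, set

$$a_k=\frac{\epsilon_0\sqrt\rho}K\,\mathbf 1_{k<K},\qquad N_t=\lfloor2\sqrt{tT}\rfloor,\qquad N=M+K-1\le3T.$$

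Then $\|a\|=\epsilon_0\sqrt{\rho/K}\le\epsilon_0$.

**Checking (8).** Each $q_s$ has norm at most $\|a\|$ and is supported on the first $N_{s-1}+K$ coordinates. Moreover,

$$N_t-N_{s-1}>(t-s+1)\sqrt{T/t}-1.$$

Hence $(I-P_t)q_s=0$ unless $s$ belongs to

$$I_t=\{1\le s\le t:\ t-s+1\le K\sqrt{t/T}\}.$$

A request has the form $c=\sum_{\ell=0}^rb_\ell c^\ell$, with $b_\ell\ge0$ and $c_s^\ell=\beta_\ell^{t-s}$. Fix $\ell$ and put $x=\min(t,H_\ell)$. Bernoulli's inequality gives

$$\|c^\ell\|^2\ge\sum_{0\le k<x}(1-k/x)^2\ge x/3.$$

Also $\sum_{s\in I_t}c_s^\ell\le\min(x,K\sqrt{t/T})$. Since $x\le H_\ell$ and $t/x\le T/H_\ell$, the choice of $K$ yields

$$\frac{\sum_{s\in I_t}c_s^\ell}{\|c^\ell\|}\le\sqrt3\min\Big(\sqrt{H_\ell},\frac K{\sqrt{H_\ell}}\Big)\le\sqrt{\frac{3K}\rho}.$$

The vectors $c^\ell$ have nonnegative inner products, so $\sum_\ell b_\ell\|c^\ell\|\le\sqrt{r+1}\,\|c\|$. Consequently,

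$$\Big\|(I-P_t)\sum_{s\le t}c_sq_s\Big\|\le\|a\|\sum_{s\in I_t}c_s\le\epsilon_0\sqrt{3(r+1)}\,\|c\|.$$

Thus (8) holds with $\nu'=\nu/2$ when $\epsilon_0$ is small enough.

**Conclusion.** We have

$$\Gamma\ge\epsilon_0D\sqrt{\frac\rho{3T}}-\frac{9\epsilon_0^2T\rho}{\Lambda K^2}.$$

In the Lipschitz class, take $\epsilon_0\le G$ and $\Lambda=T^2$. The second term is then $O(1/T)$.

In the smooth class, take $\Lambda=L$. Since $K\ge T/(2\rho^{2r})$ and $\rho^{8r+1}\le T$, the second term is at most $(36\epsilon_0^2/L)\sqrt{\rho/T}$. For small $\epsilon_0$, this is at most half the first term.

In both classes, Lemma 6 gives $\mathcal E_T^{(r)}=\Omega(\sqrt{\rho/T})$. This is $\Omega(T^{-r/(2r+1)})$ in the Lipschitz class and $\Omega(T^{-4r/(8r+1)})$ in the smooth class. ∎
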